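# When Does Misplaced Blame Break In-Context Search? A Cascade Theory of Noisy Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

In in-context search, a language model retries a problem while lowering the logit of whichever step its reflection blames. Existing guarantees for this rule require that each correct step be blamed only a bounded number of times. We determine its sampling complexity when reflection keeps making mistakes. For every position-dependent law of blame, the expected number of attempts equals, up to polylogarithmic factors, the size of an explicit cascade of false accusations. This gives a sharp threshold. Suppose that reflection names the first error with probability $p$, and otherwise the step before it. At depth $n$ and branching factor $W$, search takes $\Theta(n\log n)$ attempts if $p>1-1/W$, $\Theta(n^2\log n)$ at equality, and exponentially many below. The threshold and the exponent depend on neither the base model's accuracy nor the update rate, so search can be exponentially slower than parallel sampling. The failure extends to a broad class of update rules and restart policies. Rewarding the unblamed steps of failed attempts removes it, and gives linear sampling complexity for every $p>1/2$.

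## 1 Introduction

Large reasoning models solve problems by attempting, criticizing and retrying within one context. Wolf, Wies and Shashua (2026) model this as sampling from a tree of reasoning steps. After a failure, reflection flags one transition, and its logit drops by $\eta$. They prove that polynomially many attempts suffice if reflection finds the first error often enough and flags each correct step a bounded number of times. They also derive the update as an optimal policy extension for a noisy reflector, which marks the first wrong step with probability $p>1/2$ and the last correct step otherwise.

These two results concern different reflectors. The second one never stops flagging correct steps, so the efficiency guarantee does not cover it. We ask: **is the reweighting rule efficient under the noise for which it was derived?** More generally, which mistakes of reflection can it survive?

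The answer comes from a simple mechanism. A penalty on a correct step is never withdrawn. It is offset only when all $W-1$ wrong siblings have been penalized too, which takes about $(W-1)/p$ further failures. Each of those failures may misplace blame again. One false accusation therefore produces about

$$R=\frac{(W-1)(1-p)}{p}$$

new ones, each a step closer to the root. We prove that this cascade determines the sampling complexity.

For example, take $W=10$, $p=0.8$, and a base model that gets each step right with probability $0.99$. Parallel sampling needs fewer than $1.011^n$ attempts on average. In-context search needs $\Theta(2.25^n)$. If the reflector's mistakes fell on uniformly random steps, it would need only $\Theta(n\log n)$.

Our contributions are:

- We characterize the sampling complexity for every position-dependent law of blame (Theorem 4.1), and find the exact threshold and growth rates in the homogeneous case (Theorem 4.2).
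- We extend the exponential lower bound to all rules that defer to flag counts (Theorem 5.2), and show that one added reward term gives optimal dependence on depth (Theorem 5.3).

## 2 Related Work

**In-context search:** The closest work is Wolf et al. (2026), which builds on Shalev-Shwartz and Shashua (2025). For fixed remaining parameters, their Appendix H gives $\widetilde O(nWd)$ attempts when no correct step is flagged more than $d$ times. Under persistent noise, $d$ grows with the duration of the search, which is the quantity to be bounded. We remove this budget and prove matching lower bounds.

**Imperfect verification:** Language models often mislocate errors (Tyen et al., 2024), and mistaken targeted feedback can spoil correct answers (Hegde, 2026). Suitably designed backtracking tolerates noisy tests (Feige et al., 1994) and approximate value functions (Rohatgi et al., 2025). Yu et al. (2025) give error-rate conditions under which stepwise self-verification improves accuracy. These procedures do not accumulate logit penalties, which are the source of the cascade.

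**Self-interacting processes:** Linear reward–penalty automata are known to balance penalties across actions (Narendra and Thathachar, 1974). This is a one-node antecedent of our mechanism. Counting visits level by level, backward from a hitting time, follows Kesten, Kozlov and Spitzer (1975) and work on self-repelling walks (Tóth, 1995; Tóth and Vető, 2008). We also use Rubin's exponential clocks (Davis, 1990). Our reward term is a reinforcement baseline in the spirit of Williams (1992).

## 3 In-Context Search with Misplaced Blame

### 3.1 Base Model

Traces have length $n\ge3$, and exactly one trace $y^\star$ is correct. Write $h_i=y^\star_{1:i}$ for its prefixes.

**Assumption 3.1 (Uniform local support).** At $h_{i-1}$, the base distribution $q_i$ is supported on $y_i^\star$ and $w_i\ge1$ wrong steps. Each of these steps has probability at least $\gamma>0$.

### 3.2 Reflection as a Blame Kernel

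**Definition 3.2 (Blame kernel).** Suppose an attempt first errs at depth $k$. Conditionally on the history and the attempt, reflection flags step $k$ with probability $p_k\ge p>0$, and each step $i<k$ with probability $b_{ik}$. Otherwise it flags an arbitrary later step, or nothing.

The model is *homogeneous* if $w_k=W-1$, $p_k=p$ and $b_{ik}=\epsilon_{k-i}$, for a fixed sequence with $p+\sum_{j\ge1}\epsilon_j\le1$. The noisy reflector of Wolf et al. is the case $\epsilon_1=1-p$.

### 3.3 Reweighting and the Cascade

Let $N(h,a)$ count the flags on transition $(h,a)$ in the context $\mathcal C$. The reweighting rule samples from the logits

$$\ell(a\mid\mathcal C,h)=\ell_0(a\mid h)-\eta N(h,a),\qquad \eta>0. \tag{1}$$

Attempts start from the empty prefix, except where stated otherwise. Let $T$ be the index of the first correct attempt.

**Definition 3.3 (Cascade size).** Set

$$r_k=\frac{w_k}{p_k},\qquad v_k=r_k\Big(1+\sum_{i<k}b_{ik}v_i\Big),\qquad \Lambda=\sum_{k=1}^n v_k .$$

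Informally, $v_k$ is the cost of flagging every wrong step at depth $k$ once more. This takes $r_k$ failures, and each failure may create a false flag at depth $i$ that costs $v_i$ to offset. The cascade size $\Lambda\ge n$ involves neither $\eta$ nor the probabilities $q_i(a)$.

## 4 When Does Misplaced Blame Hurt?

### 4.1 General Blame Kernels

**Theorem 4.1 (The cascade determines sampling complexity).** There are $c,C>0$, depending only on $\gamma,p,\eta$, such that for every blame kernel rule (1) satisfies

$$\frac{c\,\Lambda}{(\log\Lambda)^C}\ \le\ \mathbb E T\ \le\ \frac\Lambda\eta\big(\log\Lambda+\log\log\Lambda+C\big). \tag{2}$$

Moreover, with $v_{\max}=\max_k v_k$,

$$\mathbb ET\ \ge\ \frac\Lambda\eta\Big(\log\frac{\Lambda}{v_{\max}}-\log\log\Lambda-C\Big). \tag{3}$$

Thus search is polynomial in $n$ if and only if $\Lambda$ is. This criterion can be computed from the branching factors and the reflector's confusion matrix. The proof is in Appendix C.

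### 4.2 A Sharp Threshold

In the homogeneous model, define

$$r=\frac{W-1}{p},\qquad \nu_j=r\epsilon_j,\qquad R=\sum_{j\ge1}\nu_j .$$

**Theorem 4.2 (Three regimes).** Let $n\to\infty$ with $W,p,(\epsilon_j),\gamma,\eta$ fixed.

1. If $R<1$, then $\displaystyle \mathbb ET\sim\frac{r}{1-R}\cdot\frac{n\log n}{\eta}$.
2. If $R=1$ and $d=\sum_j j\epsilon_j<\infty$, then
$$\Big(\frac12-o(1)\Big)\frac{n^2\log n}{\eta d}\le\mathbb ET\le(1+o(1))\frac{n^2\log n}{\eta d}.$$
3. If $R>1$, then $\mathbb ET=\Theta(\lambda^n)$, where $\lambda>1$ solves $\sum_j\nu_j\lambda^{-j}=1$.

**Corollary 4.3 (Equal accuracy, different complexity).** Let every $w_k=W-1$. Suppose reflection finds the first error with probability $p<1$, and put $R=(W-1)(1-p)/p$.

| Otherwise reflection flags | $\mathbb ET$ |
|---|---|
| a later step | $\sim\dfrac{W-1}{p}\cdot\dfrac{n\log n}{\eta}$ |
| a uniformly random other step | $\sim\dfrac{e^R-1}{1-p}\cdot\dfrac{n\log n}{\eta}$ |
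| the last correct step, with $p>1-1/W$ | $\sim\dfrac{W-1}{p(1-R)}\cdot\dfrac{n\log n}{\eta}$ |
| the last correct step, with $p=1-1/W$ | $\Theta(n^2\log n)$ |
| the last correct step, with $p<1-1/W$ | $\Theta(R^n)$ |

If the indicated step does not exist, nothing is flagged. Proofs are in Appendix D.

Near misses can be much worse than random guesses. A cascade of random guesses reaches the root in a few generations, whereas a cascade of near misses multiplies for up to $n$ generations.

**Remark 4.4 (Relation to the optimality result).** For $W\ge3$ and $1/2<p<1-1/W$, rule (1) is exponentially slow for every $\eta$. This includes the value $\log\frac p{1-p}$ derived by Wolf et al. Their derivation optimizes one stage, under the assumption that a reflection changes beliefs only at the marked prefix. It makes no claim about $T$, and the repair below departs from that assumption.

## 5 Can Another Update Rule Help?

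### 5.1 Failure Modes

One might try to change the shape of the penalty, or to resume from the middle of a trace. We now allow next-step probabilities to be arbitrary functions of the context, subject to two conditions.

**Definition 5.1 (Deferential rule).** Let $\rho\ge1$. A rule is *$\rho$-deferential* if there are a constant $K\ge1$ and a positive nonincreasing function $g$, both independent of $n$, such that in every context and for all steps $a,a'$ at a correct prefix $h$:

1. (No premature exclusion) $P(a\mid\mathcal C,h)\ge g(N(h,a))$.
2. (Deference) If $N(h,a')\ge\rho N(h,a)+K$, then $P(a'\mid\mathcal C,h)\le P(a\mid\mathcal C,h)$.

Rule (1) is $1$-deferential, with $g(N)=\gamma e^{-\eta N}$ and $K=1+\eta^{-1}\log(1/\gamma)$. It stays so under bounded, context-dependent perturbations of the logits. With a uniform prior, $\ell_0-\phi(N)$ is $1$-deferential for every fixed nondecreasing real function $\phi$.

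We also allow every restart policy satisfying the *contextual reachability* assumption of Wolf et al. An attempt may start from the empty prefix, or from any prefix in the context that does not extend a flagged transition.

**Theorem 5.2 (Deference is exponentially slow).** In the homogeneous model, suppose $\epsilon_*:=\max_j\epsilon_j<p$ and $R>\rho$. Let $\lambda_\rho>1$ solve $\sum_j\nu_j\lambda_\rho^{-j}=\rho$. For every $\rho$-deferential rule and every $\beta\in(1,\lambda_\rho)$, there is $c>0$ such that, for all large $n$ and every such restart policy,

$$\Pr[T\le\beta^n]\le e^{-c\sqrt n}.$$

The proof is in Appendix E. Since $\lambda_1=\lambda$, typical runs of rule (1) are as slow, in exponential rate, as the expectation suggests. Clearing the context does not restore polynomial time either. By a union bound, constant success probability requires a run longer than $\beta^n$, or $e^{\Omega(\sqrt n)}$ fresh runs.

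### 5.2 Success Conditions

A correct step collects flags because it is used often, and rule (1) ignores how often a step is used. Let $U(h,a)$ count the failed attempts that used $(h,a)$ without flagging it, and consider

$$\ell(a\mid\mathcal C,h)=\ell_0(a\mid h)-\eta N(h,a)+\zeta U(h,a). \tag{4}$$

**Theorem 5.3 (Efficient search with credit for unblamed steps).** Let reflection depend arbitrarily on the history and the attempt. Suppose that, conditionally on both, it flags the first error with probability at least $p$, and each particular correct step with probability at most $\epsilon_*$. If $\eta,\zeta>0$ satisfy

$$p\eta>(1-p)\zeta\qquad\text{and}\qquad(1-\epsilon_*)\zeta>\epsilon_*\eta,$$

then rule (4) satisfies

$$\mathbb ET\le1+C\sum_{i=1}^n\ \sum_{a\ne y_i^\star}\Big(1+\log_+\frac{q_i(a)}{q_i(y_i^\star)}\Big).$$

Here $\log_+=\max(0,\log)$, and $C$ depends only on $p,\epsilon_*,\eta,\zeta$.

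Since one can always take $\epsilon_*=1-p$, **the choice $\zeta=\eta$ works for every $p>1/2$**, wherever the misplaced blame falls. For a uniform prior the bound is $O(nW)$, which is optimal even with exact reflection. Both claims are proved in Appendix F.

Rule (4) also rewards wrong steps that escape blame. Wolf et al. show that a single such reward lowers the pass rate. Over a whole search, the reward term can nevertheless save an exponential factor.

## 6 Discussion

The accuracy of a reflector does not determine its value for search. What matters is how many false accusations arise while one is being offset, and how many generations separate them from the root. For near misses, the tolerable error rate is $1/W$, which is small when many next steps are available. The theory suggests measuring reflectors by the signed offset of their mistakes, and testing whether trained models gain confidence in steps that survive criticism.

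## A Limitations

**Assumptions:** We treat a single correct trace, and a reflector with no warm-up period. Outside Theorem 5.3, blame probabilities depend only on positions. The results concern this model, and we report no experiments.

**Theoretical results:** Constants depend on $\gamma$ and $\eta$, so the exponential regime may appear only at large depth. The critical constant in Theorem 4.2 is determined within a factor of two. We do not claim that the $\sqrt n$ in Theorem 5.2 is optimal.

## B Counting Representation for Analysis

A flag after the first error concerns a wrong prefix. Under rule (1) it does not affect any distribution at a correct prefix. We track the following counts:

- $F_i$: attempts whose first error is at depth $i$.
- $S_i$: attempts that reach $h_i$.
- $M_i$: flags on the correct transition $(h_{i-1},y_i^\star)$.
- $N_{i,a}$: flags on a wrong transition $(h_{i-1},a)$, with average $\bar N_i$ over the $w_i$ wrong steps.

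An argument $(t)$ denotes the count after round $t\wedge T$. Without it, the count is taken at $T$. In particular $S_0=T$ and $S_i=1+\sum_{k>i}F_k$. Put

$$f_i=\mathbb EF_i,\qquad \mu_i=\mathbb E\bar N_i,\qquad x_i=\mu_i-\mathbb EM_i,\qquad\sigma_i=\mathbb E\log S_i .$$

We call $x_i$ the *margin* at depth $i$.

**Lemma B.1 (Conservation law).** At every finite $t$, and at $T$ if $\mathbb ET<\infty$,

$$\mu_i=\frac{f_i}{r_i},\qquad \mathbb EM_i=\sum_{k>i}b_{ik}f_k,\qquad\sum_i v_ix_i=\sum_kf_k .$$

*Proof.* The first two identities follow by summing the conditional flag probabilities over rounds. Substitute them into $\sum_iv_ix_i$. The coefficient of $f_k$ is $v_k/r_k-\sum_{i<k}b_{ik}v_i=1$. ∎

We will also use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^s$ with probability at most $e^{-s}$.

## C Proof of Theorem 4.1

By Lemma B.1, it suffices to control the margins. We begin with an upper bound.

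**Lemma C.1.** For every $i$ and $t$,
$$x_i(t)\le\frac1\eta\log\Big(1+\frac{e^\eta-1}{\gamma}\,\mathbb ES_i(t)\Big).$$

*Proof.* Fix a wrong step $a$ and track $G=e^{\eta(N_{i,a}-M_i)}$ over time. In a given round, let $P_a$ and $P_*$ be the conditional probabilities of reaching $h_{i-1}$ and then taking $a$ or $y_i^\star$, respectively. By (1),

$$P_aG=P_*\,\frac{q_i(a)}{q_i(y_i^\star)}\le \frac{P_*}{\gamma}.$$

The value of $G$ increases only if $a$ is taken, and then by at most $(e^\eta-1)G$. Summing over rounds gives $\mathbb EG(t)\le1+(e^\eta-1)\mathbb ES_i(t)/\gamma$. Apply Jensen's inequality and average over $a$. ∎

**The upper bound in (2).** Let $\tau=\mathbb E[T\wedge t]\ge1$. We have $\tau\le1+\sum_kf_k(t)$ and $\mathbb ES_i(t)\le\tau$. Lemmas B.1 and C.1 give

$$\tau\le1+\frac\Lambda\eta\log\frac{e^\eta\tau}{\gamma}. \tag{5}$$

The logarithm is $O(\sqrt\tau)$, so $\tau=O(\Lambda^2)$. Substituting this in (5) gives $\tau=O(\Lambda\log\Lambda)$, and substituting again gives the stated bound. Let $t\to\infty$. In particular $\mathbb ET<\infty$, so both lemmas hold at $T$, and

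$$\mathbb ET-1=\sum_iv_ix_i. \tag{6}$$

The next lemma shows that few margins can be small when the search ends. Let $\psi(x)=\log(1+\gamma e^{-\eta x})$, which is positive, decreasing and convex.

**Lemma C.2.** For $0\le i\le n$, we have $\sum_{k>i}\psi(x_k)\le\log2+2\sigma_i$.

*Proof.* At the $s$th visit to $h_i$, let $\Pi^{(s)}>0$ be the conditional probability of completing the correct trace. This visit occurs exactly when $S_i\ge s$, and it is the last one with conditional probability $\Pi^{(s)}$. With $\Pi=\Pi^{(S_i)}$, it follows that

$$\mathbb E\frac1{2S_i^2\,\Pi}=\sum_{s\ge1}\frac{\Pr[S_i\ge s]}{2s^2}\le1 .$$

Jensen's inequality gives $\mathbb E\log(1/\Pi)\le\log2+2\sigma_i$. On the other hand,

$$\log\frac1\Pi=\sum_{k>i}\log\Big(1+\sum_{a\ne y_k^\star}\frac{q_k(a)}{q_k(y_k^\star)}e^{-\eta(N_{k,a}-M_k)}\Big)\ge\sum_{k>i}\psi(\bar N_k-M_k),$$

because some wrong step has $N_{k,a}\le\bar N_k$. Take expectations and use the convexity of $\psi$. ∎

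**The lower bound (3).** Put $z=(\mathbb ET-1)/\Lambda\ge0$. By (6), convexity, and Lemma C.2 with $i=0$,

$$\frac\gamma2e^{-\eta z}\le\psi(z)\le\sum_i\frac{v_i}\Lambda\psi(x_i)\le\frac{v_{\max}}\Lambda\big(\log2+2\log\mathbb ET\big)\le C\,\frac{v_{\max}}\Lambda\log\Lambda .$$

Solving for $z$ proves (3).

When a few depths carry most of $\Lambda$, bound (3) is vacuous. We then need an estimate at each depth.

**Lemma C.3.** There is $B=B(\gamma,p,\eta)>0$ such that $x_i\ge-B$ and $\mu_i\ge\sigma_i/\eta-B$ for every $i\ge1$.

*Proof.* Give each depth $k$ an independent source of randomness. Use it for the draws at $h_{k-1}$, and for the reflections on attempts whose first error is at $k$. For the successive attempts that reach $h_i$, the first errors and the flags at or before them are then determined by the sources at depths greater than $i$. The other depths affect only when these attempts occur.

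Condition on these deeper sources. This fixes $S_i$. It also fixes the number $m_j$ of flags that $y_i^\star$ carries when it is drawn for the $j$th time, and $m_{S_i}=M_i$.

Realize the draws at $h_{i-1}$ as the rings of independent clocks:

- The correct step waits $E_je^{\eta m_j}/q_i(y_i^\star)$ between its $(j-1)$th and $j$th rings, where the $E_j$ are independent unit exponentials.
- A wrong step $a$ with $N$ flags rings at rate $q_i(a)e^{-\eta N}$. Each ring adds a flag with probability $p_i$.

By memorylessness, the order of the rings has the law prescribed by (1). The last draw occurs at clock time

$$\xi=\sum_{j\le S_i}\frac{E_je^{\eta m_j}}{q_i(y_i^\star)},$$

which is independent of the wrong steps' clocks. Keeping only the last term gives $\xi\ge E_{S_i}e^{\eta M_i}$. The AM–GM inequality gives $\xi\ge S_i(\prod_{j\le S_i}E_j)^{1/S_i}$. Since $\mathbb E\log E_j>-1$,

$$\mathbb E\log\xi\ge\max\{\eta\,\mathbb EM_i,\ \sigma_i\}-1. \tag{7}$$

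A wrong step spends mean time at most $e^{\eta N}/(p\gamma)$ with exactly $N$ flags. The mean time until it has more than $N$ flags is therefore at most $c_1e^{\eta N}$, where $c_1=1/(p\gamma(1-e^{-\eta}))$. Markov's inequality gives

$$\Pr[N_{i,a}\le N\mid\xi]\le c_1e^{\eta N}/\xi .$$

Hence $\Pr[\log\xi-\eta N_{i,a}\ge z]\le c_1e^{-z}$ for all $z$. Integrating gives $\eta\,\mathbb EN_{i,a}\ge\mathbb E\log\xi-1-\log c_1$. Together with (7), this proves the lemma with $B=(2+\log c_1)/\eta$. ∎

**The lower bound in (2).** The first draw at $h_{i-1}$ follows the prior, so $f_i\ge w_i\gamma$ and $\mu_i\ge p\gamma$. Define

$$\theta_i=\min\Big\{1,\ \frac{\mu_i}{1+\mathbb EM_i}\Big\}.$$

Lemma B.1 gives $f_i\ge\theta_ir_i(1+\sum_{k>i}b_{ik}f_k)$. Let $\hat f$ solve $\hat f_i=r_i(1+\sum_{k>i}b_{ik}\hat f_k)$. Backward induction gives $f_i\ge\hat f_i\prod_{k\ge i}\theta_k$. The algebra of Lemma B.1, with every margin equal to $1$, gives $\sum_i\hat f_i=\Lambda$. Thus

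$$\mathbb ET\ge\Lambda\prod_i\theta_i .$$

We have $\theta_i<1$ exactly when $x_i<1$. List these depths as $i_1>\dots>i_J$. Lemma C.2 gives

$$J\psi(1)\le\log2+2\log\mathbb ET=O(\log\Lambda),\qquad (j-1)\psi(1)\le\log2+2\sigma_{i_j}.$$

By the second inequality and Lemma C.3, $\mu_{i_j}\ge\max\{p\gamma,\ \sigma_{i_j}/\eta-B\}\ge c_2j$ for a constant $c_2>0$. Using also $x_{i_j}\ge-B$,

$$\frac1{\theta_{i_j}}=1+\frac{1-x_{i_j}}{\mu_{i_j}}\le1+\frac{1+B}{c_2\,j}.$$

The product over $j\le J$ is at most $(e(J+1))^{(1+B)/c_2}$. Since $J=O(\log\Lambda)$, the theorem follows. ∎

## D Proofs of Theorem 4.2 and Corollary 4.3

Let $u_0=1$ and $u_l=\sum_{j\le l}\nu_ju_{l-j}$. Summing this recursion shows that

$$v_k=r\sum_{l<k}u_l .$$

We use the renewal theorem (Feller, 1968, Chapter XIII). Consider the partial sums of i.i.d. positive integers with finite mean $\bar m$, whose support has greatest common divisor $\kappa$. The probability that they visit $\kappa l$ tends to $\kappa/\bar m$ as $l\to\infty$.

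**Case $R<1$.** Here $\sum_lu_l=1/(1-R)$. So $\Lambda\sim rn/(1-R)$ and $\Lambda/v_{\max}\sim n$. The upper bound in (2) and the lower bound (3) agree to first order.

**Case $R=1$.** The renewal theorem gives $v_k\sim rk/\sum_jj\nu_j=k/d$. So $\Lambda\sim n^2/(2d)$ and $\Lambda/v_{\max}\sim n/2$. Apply the same two bounds.

**Case $R>1$.** The number $u_l\lambda^{-l}$ is the probability of visiting $l$ under the step law $\nu_j\lambda^{-j}$, which has finite mean. Therefore $v_k=\Theta(\lambda^k)$.

For the upper bound, the attempts that reach $h_i$ form a homogeneous search of depth $n-i$ whose duration is $S_i$. By (5), $\log\mathbb ES_i=O(n-i+1)$. Lemma C.1 and (6) give

$$\mathbb ET\le1+C\sum_i\lambda^i(n-i+1)=O(\lambda^n).$$

For the lower bound, fix $k$ and expand $\sum_{i<k}v_ix_i$ as in Lemma B.1. The coefficient of $f_l$ is $1$ for $l<k$, is $1-v_k/r$ for $l=k$, and is nonpositive for $l>k$. By Lemma C.3,

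$$\mathbb ET\ge\sum_{l\le k}f_l\ge v_k\mu_k+\sum_{i<k}v_ix_i\ge v_k\mu_k-B\sum_{i<k}v_i\ge v_k(\mu_k-C).$$

The first draw at each deeper level is wrong with conditional probability at least $\gamma$. So $S_k-1$ stochastically dominates $\mathrm{Bin}(n-k,\gamma)$, and $\sigma_k\to\infty$ uniformly as $n-k\to\infty$. By Lemma C.3, there is a constant $m_0$ with $\mu_{n-m_0}\ge C+1$. Then $\mathbb ET\ge v_{n-m_0}=\Omega(\lambda^n)$. ∎

**Proof of Corollary 4.3.** The first row is Theorem 4.2 with all $\epsilon_j=0$. The last three rows are the case $\epsilon_1=1-p$, in which $\lambda=R$.

In the second row, $b_{ik}=(1-p)/(n-1)$. Definition 3.3 gives $v_k=r\,(1+\frac R{n-1})^{k-1}$. Thus $\Lambda\sim n(e^R-1)/(1-p)$ and $v_{\max}=O(1)$. Apply (2) and (3). ∎

## E Proof of Theorem 5.2

Fix $\beta'\in(\beta,\lambda_\rho)$, so that $\sum_j\nu_j\beta'^{-j}>\rho$. Choose an integer $J$ and $\delta\in(0,1/4)$ such that

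$$\beta'^{\,1-2\delta}>\beta,\qquad \sum_{j\le J}\nu'_j\beta'^{-j}\ge1,\qquad\text{where }\ \nu_j'=\frac{(1-\delta)\nu_j}{\rho(1+\delta)+\delta r}. \tag{8}$$

Put $m=\lfloor\delta n\rfloor$ and $s=\sqrt m$. Constants below may depend on all fixed parameters, but not on $n$. Statements about final counts are made on the event $T<\infty$.

Let $I_l=\{n-l+1,\dots,n\}$ be the deepest $l$ levels, and set

$$A_l=\sum_{i\in I_l}F_i,\qquad L_l=s+\log(1+A_l),$$

with $A_l=0$ for $l\le0$. We show that $A_l$ grows exponentially over $m\le l\le n-m$.

**Step 1: Restarts.** Fix $j_0$ with $\epsilon_{j_0}>0$. For $j_0<k\le m$, consider the first draw at $h_{k-1}$. With conditional probability at least $g(0)\epsilon_{j_0}$, it is wrong and causes a correct step to be flagged. These trials are resolved in order of depth.

So, except with probability $e^{-cm}$, the search does not reach $h_m$ before a correct step of depth less than $m$ is flagged. After such a flag, no restart prefix contains $h_m$. On the exceptional event, modify the policy to restart from the root thereafter. This changes probabilities by at most $e^{-cm}$. We may therefore assume that every attempt through $h_m$ samples all its later steps.

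**Step 2: Flag counts.** Let $Z$ be a count with increments in $\{0,1\}$, and let $\hat Z$ be the sum of their conditional means. Then $\exp(\theta Z-(e^\theta-1)\hat Z)$ is a supermartingale for every real $\theta$. Apply Ville's inequality with small $\theta$ of each sign. With probability at least $1-2e^{-s}$, at all times,

$$(1-\delta)\hat Z-Cs\le Z\le(1+\delta)\hat Z+Cs.$$

Apply this to the flags in $I_l$, conditioning in each round on the history and the sampled attempt. Outside an event of probability $O(ne^{-s})$, for all $l$,

$$\sum_{i\in I_l}\bar N_i\le\frac{1+\delta}{r}A_l+Cs,\qquad\sum_{i\in I_l}M_i\ge(1-\delta)\sum_j\epsilon_jA_{l-j}-Cs. \tag{9}$$

**Step 3: No deficit is large.** For $i>m$ and a wrong step $a$, track the deficit $X_{i,a}=M_i-\rho N_{i,a}$. It changes only in rounds that visit $h_{i-1}$. Let $P_a$ be the probability of $a$ at such a visit, and put $z=p/\epsilon_*>1$.

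Suppose $X=X_{i,a}\ge K$. By deference, $X$ rises by $1$ with probability at most $P_a\epsilon_*$. It falls by $\rho\ge1$ with probability $P_ap$. The expected change of $z^X$ is therefore at most

$$z^XP_a\big[\epsilon_*(z-1)+p(z^{-1}-1)\big]=0 .$$

If $X<K$, then $z^X$ increases by at most $z^{K+1}$. So after $u\ge1$ visits, $\mathbb Ez^X\le2uz^{K+1}$, where $X$ is frozen if the visits cease.

Apply Markov's inequality and sum over $u,i,a$. Outside an event of probability $O(ne^{-s})$, we always have $z^X\le2z^{K+1}u^3e^s$. For $i\in I_l$, the total number of visits is at most $A_l+1$. Hence, at time $T$,

$$X_{i,a}\le K+CL_l\qquad(i\in I_l,\ l\le n-m).$$

**Step 4: Few deficits reach $K$.** Call depth $i$ *contested* if $X_{i,a}\ge K$ for some $a$. By deference, the correct step at a contested depth has probability at most $1/2$.

The probability that the $u$th visit to $h_{n-l}$ succeeds while more than $\log_2(u^2e^s)$ depths in $I_l$ are contested is thus at most $u^{-2}e^{-s}$. Sum over $u$ and $l$. The successful visit has $u=A_l+1$. So, outside an event of probability $O(ne^{-s})$, at most $CL_l$ depths in $I_l$ are contested at time $T$.

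Combining this with Step 3, for $m\le l\le n-m$,

$$\sum_{i\in I_l}(M_i-\rho\bar N_i)\le Kl+CL_l^2\le\delta A_l+C'l .$$

The last inequality uses $s^2\le l$ and $\log^2(1+A)=o(A)$. Inserting (9) gives a constant $C_1>0$ with

$$A_l\ge\sum_{j\le J}\nu_j'A_{l-j}-C_1l\qquad(m\le l\le n-m). \tag{10}$$

**Step 5: The cascade starts.** Let $D=2C_1/(\beta'-1)$ and $Q=\lceil2D+1\rceil$. Suppose $A_m<Qm$. Then success occurs within the first $Qm$ visits to $h_{n-m}$, at a time when at least $m/2$ depths in $I_m$ have had fewer than $2Q$ failures.

At each such depth, the correct step has probability at most $1-g(2Q)$. The event therefore has probability at most $Qm(1-g(2Q))^{m/2}\le e^{-cm}$ for large $m$.

**Step 6: The cascade grows.** Work outside all the exceptional events, and set $\tilde A_l=A_l-Dl$. By (8), $\sum_{j\le J}\nu'_j\ge\beta'$. For large $m$, (10) gives

$$\tilde A_l\ge\sum_{j\le J}\nu_j'\tilde A_{l-j}+C_1l-D\beta'J\ge\sum_{j\le J}\nu_j'\tilde A_{l-j}.$$

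For $m\le l<m+J$, monotonicity of $A_l$ gives $\tilde A_l\ge Qm-D(m+J)\ge m\ge\beta'^J$. By induction and (8), $\tilde A_l\ge\beta'^{\,l-m}$ for all $m\le l\le n-m$. Thus

$$T>A_{n-m}\ge\beta'^{\,n-2m}>\beta^n .$$

The exceptional events have total probability $O(ne^{-\sqrt m})$, which is at most $e^{-c\sqrt n}$ for large $n$. ∎

## F Proof of Theorem 5.3

Fix a depth $i$ and a wrong step $a$, and put $L=\log_+(q_i(a)/q_i(y_i^\star))$. At any time, let $j$ and $u$ count the failed attempts that have taken $y_i^\star$ and $a$, respectively, at $h_{i-1}$. Let $Y$ be the net logit gain of $y_i^\star$, and $Z$ the net logit loss of $a$. Define

$$2\alpha=\min\{(1-\epsilon_*)\zeta-\epsilon_*\eta,\ \ p\eta-(1-p)\zeta\}>0 .$$

Whenever $j$ increases, $Y$ has an increment of conditional mean at least $2\alpha$, lying in an interval of length $\eta+\zeta$. The same holds for $u$ and $Z$. By Hoeffding's lemma, $e^{\theta(\alpha j-Y)}$ and $e^{\theta(\alpha u-Z)}$ are supermartingales for $\theta=8\alpha/(\eta+\zeta)^2$.

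Fix $z\ge0$. By Ville's inequality, with probability at least $1-2e^{-\theta z}$, at all times

$$Y\ge\alpha j-z\qquad\text{and}\qquad Z\ge\alpha u-z. \tag{11}$$

Let $u_0=\lceil(3z+L)/\alpha\rceil$. Call a round *regular* if (11) holds and $u\ge u_0$ at its start. Define $P_a$ and $P_*$ as in Lemma C.1. In a regular round,

$$P_a=P_*\frac{q_i(a)}{q_i(y_i^\star)}e^{-Y-Z}\le P_*\,e^{-z-\alpha j}.$$

For each value of $j$, at most one round starts with that value and takes $y_i^\star$, since such a round either increases $j$ or ends the search. The expected number of regular rounds that take $a$ is therefore at most $e^{-z}/(1-e^{-\alpha})$.

Let $V_{i,a}$ be the total number of attempts that take $a$ at $h_{i-1}$. If (11) always holds and $V_{i,a}>u_0$, then some regular round takes $a$. Hence

$$\Pr\Big[V_{i,a}>1+\frac{3z+L}\alpha\Big]\le2e^{-\theta z}+\frac{e^{-z}}{1-e^{-\alpha}} .$$

Integrating over $z$ gives $\mathbb EV_{i,a}\le C(1+L)$. Every failed attempt has exactly one first error, so $T=1+\sum_{i,a}V_{i,a}$. This proves the theorem. ∎

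**Optimality.** Draw $y^\star$ uniformly from $\{1,\dots,W\}^n$, and let reflection be exact. Consider any search procedure. Until $h_i$ is reached, and given the history and $h_{i-1}$, the step $y_i^\star$ is uniform among the steps not yet tried at $h_{i-1}$. So $\mathbb EF_i\ge(W-1)/2$ for every $i$, and $\mathbb ET\ge1+n(W-1)/2$. ∎
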